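# Quadratic problems with simple bounds and radial kernel Hessians: nearly linear time in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic feasible method for convex quadratic problems with box constraints whose Hessian is a kernel matrix on $n$ points of $\mathbb R^d$. For the Gaussian, Laplace, Matérn and inverse multiquadric kernels it reaches accuracy $\varepsilon$, relative to the scale of the data, in $n\,(d\log(n/\varepsilon))^{O(d)}$ operations of exact real arithmetic. The bound does not depend on the points, the bandwidth or the condition number. It extends to every mixture of Gaussians, given a short quadrature table for the mixture, with an additional polylogarithmic dependence on the spread of the points. For one-sided bounds we obtain the exact optimal active set, provided that lower bounds on the smallest eigenvalue and the positive slacks are known. These bounds enter the cost only through their logarithms. The main step is to replace the variables by at most $3n$ copies so that, up to a constant factor and a negligible additive error, the dense Hessian becomes a matrix supported on a tree.

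**Key words.** quadratic programming; box constraints; active sets; kernel matrices; support vector machines; complexity

## 1 Introduction

The subject of this paper is the convex problem

$$\min_x\ J(x)=\tfrac12x^\top Qx+q^\top x\qquad\text{subject to } a\le x\le b, \tag{1}$$

where $Q_{ij}=\varphi(\|\xi_i-\xi_j\|)$ for points $\xi_1,\dots,\xi_n\in\mathbb R^d$ and a positive definite radial function $\varphi$. Such problems arise in support vector machines, in interpolation with inequality data and in potential theory. The matrix is dense and often extremely ill-conditioned, but it is described by only $O(nd)$ numbers.

Primal-dual active set methods [9, 13] are a standard tool for (1). Hungerländer and Rendl [12] give a feasible variant that terminates for every positive definite $Q$. In their experiments it needs few linear systems even for large, badly conditioned problems, but they point out that they have no polynomial bound [12, Remark 6]. For the infeasible method, iteration counts on obstacle problems grow under mesh refinement [17]. This raises the question of which large, ill-conditioned problems can provably be solved with work nearly proportional to $n$.

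For graph Laplacians, Chen, Peng and Wang [4] give a randomized nearly linear time algorithm. Subspace correction methods for sparse elliptic problems are analyzed by Tai [21] and Park [18].

For kernel matrices, fast matrix-vector products are classical [7], but the number of products needed by gradient methods is only known to be polynomial in the condition number or in $1/\varepsilon$. Without bounds, domain decomposition works well in practice [2]. Schäfer, Sullivan and Owhadi [19] prove nearly linear complexity for Green's functions of elliptic operators on evenly distributed points, also without bounds.

The closest result with bounds is due to Gu, Song and Zhang [8]. They treat Hessians of low rank and deduce an almost linear time algorithm for the Gaussian kernel when the radius of the data is small in terms of the bandwidth. Narrow Gaussians and the Laplace kernel do not have small numerical rank at high accuracy. Some restriction on the dimension is needed: under the strong exponential time hypothesis, Gaussian support vector machines require almost quadratic time at high accuracy when $d$ grows faster than $\log n$ [1].

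Our main goal is to remove the assumptions on rank, geometry and conditioning. Normalize the data so that $Q_{ii}\le1$ and $-1\le a\le b\le1$. For the kernels named in the abstract, with fixed smoothness parameter, we solve (1) to absolute accuracy $\varepsilon$ in

$$n\,(d\log(n/\varepsilon))^{O(d)}$$

operations (Theorem 11). This is nearly linear for fixed $d$. It is $n^{1+o(1)}$ if $d=o(\log n/\log\log n)$ and $\log(1/\varepsilon)$ is polylogarithmic in $n$. The result follows from a theorem on sums of arbitrarily weighted Gaussian matrices (Theorem 9). We are not aware of an earlier bound of this generality even for linear systems.

The method works as follows. We cut space into slightly overlapping cells, one length scale after another, and copy every variable that lies in an overlap. In each iteration we solve a box constrained problem for the copies and average them. Averaging preserves the bounds, and the problem for the copies lives on a tree. An inequality for local moments of Gaussians (Lemma 2) shows that copying costs only a constant factor. It takes the place of an ellipticity assumption.

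Several ingredients are known. Copying and averaging is a constrained form of the fictitious space technique [16]. Trees with overlapping cells appear in nearest neighbour search [15], and we place the cuts by the shifting argument of [10]. The use of tree-like preconditioners under bounds follows [4]. The tree solver is a deterministic special case of the robust interior point methods of [5, 6, 8].

Section 2 factorizes the Hessian and proves the moment inequality. Section 3 constructs the copies, and Section 4 gives the algorithm and its complexity. Section 5 treats radial kernels, exact active sets and extensions. The tree solver is analyzed in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $J^*$ is the optimal value. We use standard multi-index notation with $\alpha\in\mathbb N_0^d$. An *operation* is an exact arithmetic operation or comparison on reals, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$ or $\lfloor\cdot\rfloor$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

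## 2 Gaussian sums and their local moments

We call $Q$ a **Gaussian sum with $p$ terms** if

$$Q_{ij}=D_{ij}+\sum_{k=1}^p u_{ki}u_{kj}\exp(-t_k\|\xi_i-\xi_j\|^2). \tag{2}$$

Here $D$ is a nonnegative diagonal matrix, the $u_{ki}$ are arbitrary reals and $0\le t_1\le\dots\le t_p$. The points may coincide and $Q$ may be singular. We assume

$$Q_{ii}\le1,\qquad -1\le a\le b\le1,\qquad 0<\varepsilon\le\tfrac12. \tag{3}$$

The first two conditions can be met by scaling. For data with $Q_{ii}\le\Lambda$ and bounds in $[-R,R]$, the resulting error is $\varepsilon\Lambda R^2$. The whole construction is governed by the integer

$$N:=\max\{16,\ dp,\ \lceil\log(3n^2/\varepsilon)\rceil\}.$$

We first write a Gaussian as a lattice sum of products of Gaussians, as is common in fast summation [14]. Let $Z=N^{-1}\mathbb Z^d$ and $c_0=(\sqrt{2/\pi}/N)^d$. Let $\chi(\zeta)=e^{-\|\zeta\|^2}$ if $\|\zeta\|_\infty\le N$, and $\chi(\zeta)=0$ otherwise. For $0\le\tau\le1$ define

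$$K_\tau(\zeta,\zeta'):=c_0\sum_{z\in Z}\chi(\zeta-z)\,\chi(\zeta'-z)\,e^{\tau(\zeta-z)^\top(\zeta'-z)}.$$

**Lemma 1.** *For all $\zeta,\zeta'\in\mathbb R^d$,*

$$\left|K_\tau(\zeta,\zeta')-(1-\tau/2)^{-d/2}e^{-(2+\tau)\|\zeta-\zeta'\|^2/4}\right|\le e^{-N}.$$

*Proof.* Both terms are products over the coordinates, so we begin with $d=1$. Without truncation, the exponent of a summand is

$$-(2-\tau)\Big(z-\frac{\zeta+\zeta'}2\Big)^2-\frac{2+\tau}4(\zeta-\zeta')^2.$$

By Poisson summation, the untruncated sum equals the claimed value with relative error at most $2\sum_{l\ge1}e^{-\pi^2N^2l^2/2}\le3e^{-4N^2}$.

The exponent is also at most $-\frac12(\zeta-z)^2-\frac12(\zeta'-z)^2$. Truncation therefore removes at most

$$4\Big(N^{-1}e^{-N^2/2}+\int_N^\infty e^{-s^2/2}\,ds\Big)\le\frac8Ne^{-N^2/2}.$$

Thus the error for $d=1$ is at most $e^{-N^2/2}$, and both terms lie in $[0,2]$. For general $d\le N$ the error is at most $d\,2^{d-1}e^{-N^2/2}\le e^{-N}$. □

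The next lemma says that all local moments of a signed measure are controlled by the moments of order zero.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ and $\lambda\in\mathbb R^n$, and put $m_\alpha(z)=\sum_i\lambda_i\chi(\zeta_i-z)(\zeta_i-z)^\alpha$. Then*

$$c_0\sum_{z\in Z}\sum_\alpha\frac{m_\alpha(z)^2}{N^{|\alpha|}\alpha!}\ \le\ 10\,c_0\sum_{z\in Z}m_0(z)^2+12e^{-N}\|\lambda\|_1^2.$$

*Proof.* Expanding the exponential shows that the left side is $\sum_{i,j}\lambda_i\lambda_jK_{1/N}(\zeta_i,\zeta_j)$. Likewise, $c_0\sum_zm_0(z)^2=\sum_{i,j}\lambda_i\lambda_jK_0(\zeta_i,\zeta_j)$. For a centered normal vector $X_s$ with covariance $sI$, put

$$G(s):=\sum_{i,j}\lambda_i\lambda_je^{-s\|\zeta_i-\zeta_j\|^2/2}=\mathbb E\,\Big|\sum_j\lambda_je^{\mathrm iX_s^\top\zeta_j}\Big|^2.$$

Take $s=1+1/(2N)$. On the ball $\|X\|^2\le8N$, the density of $X_s$ is at most $e^{\|X\|^2/(4N)}\le e^2$ times that of $X_1$. Since $\mathbb E\,e^{\|X_1\|^2/4}=2^{d/2}$, we also have

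$$\Pr(\|X_s\|^2>8N)\le\Pr(\|X_1\|^2>6N)\le2^{N/2}e^{-3N/2}\le\tfrac34e^{-N}.$$

Hence $G(s)\le e^2G(1)+\frac34e^{-N}\|\lambda\|_1^2$.

Bernoulli's inequality gives $(1-\frac1{2N})^{-d/2}\le\frac43$. By Lemma 1, the left side of the claim is at most

$$\tfrac43G(s)+e^{-N}\|\lambda\|_1^2\le10\,G(1)+2e^{-N}\|\lambda\|_1^2.$$

Applying Lemma 1 with $\tau=0$ to $G(1)$ completes the proof. □

Now put $s_k=\sqrt{2t_k}$ and $\delta=2ne^{-N}\le1$, and define $\tilde Q$ by

$$x^\top\tilde Qx=x^\top(D+\delta I)x+c_0\sum_{k=1}^p\sum_{z\in Z}f_{k,z}(x)^2,\qquad f_{k,z}(x)=\sum_i\chi(s_k\xi_i-z)\,u_{ki}x_i. \tag{4}$$

By Lemma 1 and $\sum_ku_{ki}^2\le1$, the entries of $\tilde Q-\delta I-Q$ are at most $e^{-N}$ in absolute value. Consequently

$$0\preceq\tilde Q-Q\preceq3ne^{-N}I. \tag{5}$$

Each $x_i$ occurs in at most $p(2N^2+1)^d$ of the forms $f_{k,z}$. A product with $\tilde Q$ therefore costs $nN^{O(d)}$ operations.

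## 3 Copying the variables onto a tree

Let $S=(N+1)N^4$ and $H=2NS$. Let $\theta$ be the indicator function of $[0,H]$, convolved $N+1$ times with the uniform density on $[-N^4,N^4]$. This is a classical cutoff [11, Section 1.3]. It is nonnegative and of class $C^N$, it vanishes outside $(-S,H+S)$, and

$$\sum_{c\in\mathbb Z}\theta(s-cH)=1,\qquad|\theta^{(l)}|\le N^{-4l}\quad(0\le l\le N). \tag{6}$$

The last bound holds because each derivative turns one convolution into a difference quotient.

We cut space in $dp$ layers. Layer $m=(j-1)d+r$ belongs to term $j$ and coordinate $r$. It has an offset $o_m\in\{0,2S,\dots,2(N-1)S\}$ and consists of the functions

$$\theta_{m,c}(\xi)=\theta\big(s_j\xi^{(r)}-cH-o_m\big),\qquad c\in\mathbb Z,$$

where $\xi^{(r)}$ is the $r$-th coordinate of $\xi$. For a word $v=(c_1,\dots,c_m)$ we put $\Theta_v=\prod_{l\le m}\theta_{l,c_l}$.

A **copy** of variable $i$ is a pair $\ell=(i,v)$ such that $v$ has length $dp$ and $w_\ell:=\Theta_v(\xi_i)>0$. We write $i(\ell)=i$, and we say that $\ell$ lies **below** each prefix of $v$. By (6), for every word $v$,

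$$\sum_{\ell\text{ below }v,\ i(\ell)=i}w_\ell=\Theta_v(\xi_i). \tag{7}$$

In particular, the weights of the copies of each variable sum to one.

**Lemma 3.** *In $nN^{O(1)}$ operations we can choose the offsets so that the number $M$ of copies is at most $3n$.*

*Proof.* We process the layers in order, keeping the list of pairs $(i,v)$ with $\Theta_v(\xi_i)>0$. In layer $m$ each pair has one or two successors. It has two only if $s_j\xi_i^{(r)}$ is at distance less than $S$ from $o_m+H\mathbb Z$.

These sets partition $2S\mathbb Z$ as $o_m$ varies, so a given pair is doubled for at most one of the $N$ offsets. The best offset therefore lengthens the list by a factor of at most $1+1/N$. Hence $M\le(1+1/N)^{dp}n\le3n$. The spline $\theta$ can be evaluated by its truncated power formula in $N^{O(1)}$ operations. □

Fix a term $k$ and a word $v$ of length $dk$. We regard $\Theta_v$ as a function of $\zeta=s_k\xi$. Its factors are

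$$\theta\big((s_j/s_k)\zeta^{(r)}-c_mH-o_m\big),$$

with $0\le s_j/s_k\le1$, where $0/0$ is read as $0$.

Let $\theta^+=\theta+N^{-1}\mathbf 1_{(-2S,H+2S)}$. Define $\omega_v(z)$ as the same product at $\zeta=z$, with $\theta^+$ in place of $\theta$. Since $\sum_c\theta^+(s-cH)\le1+2/N$, we have

$$\sum_{|v|=dk}\omega_v(z)\le(1+2/N)^{dk}\le8. \tag{8}$$

**Lemma 4.** *If $\|\zeta-z\|_\infty\le N$ and $|\alpha|\le N$, then $|\partial^\alpha\Theta_v(\zeta)|\le N^{-2|\alpha|}\omega_v(z)$.*

*Proof.* We first show that $|\theta^{(l)}(s')|\le N^{-3l}\theta^+(s)$ whenever $|s'-s|\le N$ and $0\le l\le N$. If $s\notin(-2S,H+2S)$, then $\theta$ vanishes near $s'$. Otherwise (6) gives $\theta(s')\le\theta(s)+N^{-3}\le\theta^+(s)$. For $l\ge1$ it gives $|\theta^{(l)}(s')|\le N^{-3l}N^{-1}\le N^{-3l}\theta^+(s)$.

Each coordinate occurs in $k\le N$ factors of $\Theta_v$. The Leibniz rule now yields the bound $(kN^{-3})^{|\alpha|}\omega_v(z)$. □

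We define the **copying** map $E$ and the **averaging** map $W$ by

$$(Ex)_\ell=x_{i(\ell)},\qquad(Wy)_i=\sum_{i(\ell)=i}w_\ell y_\ell.$$

For $|v|=dk$ and $z\in Z$ let

$$F_{k,v,z}(y)=\sum_{\ell\text{ below }v}\chi(s_k\xi_{i(\ell)}-z)\,u_{k,i(\ell)}\,w_\ell y_\ell.$$

By Lemma 4 with $\alpha=0$, this form vanishes when $\omega_v(z)=0$. Omitting those terms, we define the Hessian $T$ for the copies by

$$y^\top Ty=\sum_\ell(D_{i(\ell)i(\ell)}+\delta)\,w_\ell y_\ell^2+8c_0\sum_{k=1}^p\sum_{|v|=dk}\sum_{z\in Z}\frac{F_{k,v,z}(y)^2}{\omega_v(z)}. \tag{9}$$

**Theorem 5.** *With $\kappa=2560$ we have*

$$W^\top\tilde QW\preceq T\qquad\text{and}\qquad E^\top TE\preceq\kappa\tilde Q.$$

*Moreover, $y^\top Ty\le520n^2$ whenever $\|y\|_\infty\le2$.*

*Proof.* We have $f_{k,z}(Wy)=\sum_{|v|=dk}F_{k,v,z}(y)$. By the Cauchy–Schwarz inequality and (8),

$$f_{k,z}(Wy)^2\le8\sum_vF_{k,v,z}(y)^2/\omega_v(z).$$

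Jensen's inequality gives $(Wy)_i^2\le\sum_{i(\ell)=i}w_\ell y_\ell^2$. This proves the first inequality.

For the second, fix $k$ and put $\zeta_i=s_k\xi_i$ and $\lambda_i=u_{ki}x_i$. By (7),

$$F_{k,v,z}(Ex)=\sum_i\lambda_i\chi(\zeta_i-z)\,\Theta_v(\zeta_i).$$

Only points with $\|\zeta_i-z\|_\infty\le N$ contribute. We expand $\Theta_v$ around $z$ up to degree $N-1$. By Lemma 4 and $\|\zeta_i-z\|_1\le N^2$, the remainder at these points is at most

$$\omega_v(z)\,\frac{(N^{-2}\|\zeta_i-z\|_1)^N}{N!}\le\frac{\omega_v(z)}{N!}\le\omega_v(z)e^{-N}.$$

With $m_\alpha$ as in Lemma 2 and $\bar m(z)=\sum_i|\lambda_i|\chi(\zeta_i-z)$, it follows that

$$|F_{k,v,z}(Ex)|\le\omega_v(z)\Big(\sum_\alpha\frac{N^{-2|\alpha|}|m_\alpha(z)|}{\alpha!}+e^{-N}\bar m(z)\Big).$$

Since $\sum_\alpha N^{-3|\alpha|}/\alpha!=e^{d/N^3}\le2$, the Cauchy–Schwarz inequality gives

$$\frac{F_{k,v,z}(Ex)^2}{\omega_v(z)}\le\omega_v(z)\Big(4\sum_\alpha\frac{m_\alpha(z)^2}{N^{|\alpha|}\alpha!}+2e^{-2N}\bar m(z)^2\Big).$$

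We sum over $v$ using (8), and over $z$ using Lemma 2. Lemma 1 gives $K_0\le2$ and hence $c_0\sum_z\bar m(z)^2\le2\|\lambda\|_1^2$. The contribution of term $k$ to (9) is therefore at most

$$2560\,c_0\sum_zf_{k,z}(x)^2+3073\,e^{-N}\Big(\sum_i|u_{ki}x_i|\Big)^2.$$

Summed over $k$, the second part is at most $3073\,ne^{-N}\|x\|^2\le1537\,\delta\|x\|^2$. The diagonal part of (9) equals $x^\top(D+\delta I)x$. Comparison with (4) proves the second inequality.

Finally, let $\|y\|_\infty\le2$. Then (7) and Lemma 4 give $|F_{k,v,z}(y)|\le2\omega_v(z)\sum_i|u_{ki}|\chi(\zeta_i-z)$. Using (8) and $K_0\le2$, we obtain

$$y^\top Ty\le8n+512\sum_k\Big(\sum_i|u_{ki}|\Big)^2\le520n^2.\qquad\square$$

We call $B$ an **$(h,r)$-tree matrix**, where $h,r\ge1$, if the following conditions hold.

- Its rows are the leaves of a rooted tree in which each node has at most two children.
- Each column is assigned to a node and vanishes outside the leaves of that node's subtree.
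- Each path from the root to a leaf has at most $h$ nodes, and at most $r$ columns in total are assigned to them.

**Lemma 6.** *We have $T=BB^\top$ for an $(h,r)$-tree matrix $B$ with $h=O(N^2)$ and $r\le pN^{8d}+1$. It can be computed in $nN^{O(d)}$ operations.*

*Proof.* Take the prefix tree of the words that occur in copies, and attach each copy to its word as a leaf. Each nonzero square in (9) gives a column of $B$. We assign the diagonal terms to the leaves and the term $F_{k,v,z}$ to the node $v$.

For the copies below a word of length $dk$, the points $s_k\xi_i$ lie in a cube of side $H+2S$. Hence $F_{k,v,z}\ne0$ for at most $(N(H+2S+2N)+1)^d\le N^{8d}$ points $z$.

Now insert a balanced binary tree between each node with more than two children and those children. Since $\log M=O(N)$, this gives $h=O(N^2)$. The nonzero entries are generated row by row and grouped into columns by sorting. □

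## 4 A feasible method of nearly linear complexity

Box constrained problems on trees can be solved quickly. The following lemma is proved in the Appendix.

**Lemma 7.** *Let $B$ be an $(h,r)$-tree matrix with $M$ rows, and let $c\in\mathbb R^M$ and $\eta>0$. The function $\frac12\|B^\top y\|^2+c^\top y$ can be minimized over $[-1,1]^M$ to absolute accuracy $\eta$ in*

$$O\big(Mh^3r^3\log(2M)\,\log(2M+M\|c\|_\infty/\eta)\big)$$

*operations.*

We first remove large entries of $q$. On the box we have $|(Qx)_i|\le n$. Thus $q_i>n$ forces $x_i=a_i$ at the optimum, and $q_i<-n$ forces $x_i=b_i$. In these cases we shrink $[a_i,b_i]$ to that point and set $q_i=0$. This changes $J$ on the new box by a constant, so we may assume $\|q\|_\infty\le n$.

Let $\tilde J$ be the objective with $\tilde Q$ in place of $Q$, and let $\tilde J^*$ be its minimum over the box. For a feasible $x$ we consider the subproblem

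$$\min_y\ F_x(y):=\tfrac12y^\top Ty+(\tilde Qx+q)^\top Wy\qquad\text{subject to } E(a-x)\le y\le E(b-x). \tag{10}$$

**Lemma 8.** *Let $y$ be feasible for (10), with value within $\eta$ of the minimum. Then $x+Wy$ is feasible for (1), and*

$$\tilde J(x+Wy)-\tilde J^*\le(1-1/\kappa)\big(\tilde J(x)-\tilde J^*\big)+\eta.$$

*Proof.* The number $x_i+(Wy)_i$ is a convex combination of points of $[a_i,b_i]$, which proves feasibility. The first inequality of Theorem 5 gives $\tilde J(x+Wy)\le\tilde J(x)+F_x(y)$.

Let $x+\Delta x$ minimize $\tilde J$ over the box. Then $E\Delta x/\kappa$ is feasible for (10). By the second inequality of Theorem 5,

$$F_x(E\Delta x/\kappa)\le\frac1\kappa\Big(\tfrac12\Delta x^\top\tilde Q\Delta x+(\tilde Qx+q)^\top\Delta x\Big)=-\frac{\tilde J(x)-\tilde J^*}\kappa.$$

Since $F_x(y)\le F_x(E\Delta x/\kappa)+\eta$, the claim follows. □

The resulting algorithm is given in Table 1.

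| Copy-and-Average Algorithm |
|---|
| **Input:** a Gaussian sum (2), and $q,a,b,\varepsilon$ satisfying (3). |
| **Output:** a feasible $x$ with $J(x)\le J^*+\varepsilon$. |
| Fix the variables with $\lvert q_i\rvert>n$. Construct the copies and $B$. Set $x\leftarrow b$. |
| **repeat** $\lceil\kappa\log(12n^2/\varepsilon)\rceil$ times |
| $\quad$ Solve (10) to accuracy $\eta=\varepsilon/(4\kappa)$ by Lemma 7, obtaining $y$. |
| $\quad x\leftarrow x+Wy$. |

Table 1: Description of the algorithm.

Initially $\tilde J(x)-\tilde J^*\le3n^2$. By Lemma 8 the final gap is at most $\varepsilon/4+\kappa\eta=\varepsilon/2$. By (5) and the choice of $N$, we have $J\le\tilde J\le J+\varepsilon/2$ on the box. The output therefore has the required accuracy.

To apply Lemma 7, we write $y_\ell$ as the midpoint of its interval plus the half-width times a variable in $[-1,1]$. This only scales the rows of $B$, and zero widths cause no difficulty. Each entry of the new linear term $c$ is half the difference of two values of $F_x$ on the box. Hence $\|c\|_\infty=O(n^2)$ by Theorem 5. By Lemmas 3, 6 and 7, each of the $O(N)$ iterations costs $nN^{O(d)}$ operations. This proves our main result.

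**Theorem 9.** *Let $Q$ be a Gaussian sum with $p$ terms on any $n$ points of $\mathbb R^d$, let $q\in\mathbb R^n$, and assume (3). The algorithm of Table 1 returns a feasible $x$ with $J(x)\le J^*+\varepsilon$ after*

$$n\,\big(dp+\log(n/\varepsilon)\big)^{O(d)}$$

*operations.*

## 5 Radial Kernels, Exact Active Sets and Extensions

By Schoenberg's theorem [20], the continuous radial functions with $\varphi(0)=1$ that are positive semidefinite in every dimension are exactly the mixtures

$$\varphi(r)=\int_{[0,\infty)}e^{-tr^2}\,d\nu(t) \tag{11}$$

with a probability measure $\nu$. We call $\varphi$ **standard** if it is the Gaussian $e^{-r^2}$ or if, for a fixed $\gamma>0$,

$$\varphi(r)=\frac1{\Gamma(\gamma)}\int_{-\infty}^\infty\exp\big(\gamma s-e^s-r^2e^{\pm s}\big)\,ds. \tag{12}$$

The plus sign gives the inverse multiquadric $(1+r^2)^{-\gamma}$. The minus sign gives the Matérn kernel of smoothness $\gamma$, which for $\gamma=\frac12$ is the Laplace kernel $e^{-2r}$. Any bandwidth is obtained by scaling the points.

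Approximation by sums of Gaussians is well known, see [3]. We need the following form, with nonnegative weights.

**Lemma 10.** *Let $0<\eta\le\frac14$. A convex combination of $p$ functions $e^{-tr^2}$, $t\ge0$, approximates $\varphi$ to within $\eta$ in each of the following cases.*

*(i) $\varphi$ is standard, $r\ge0$ is arbitrary, and $p=O_\gamma(\log^2(1/\eta))$. The combination can be computed in $O(p)$ operations.*

*(ii) $\varphi$ is any mixture (11), $r\in\{0\}\cup[1,R]$, and $p=O(\log^2(R/\eta))$.*

*Proof.* (i) Only (12) needs a proof. We use the following bound [22, Theorem 5.1]. Suppose that $f$ is analytic in the strip $|\operatorname{Im}s|<\sigma$ and tends to zero uniformly at infinity there. Suppose also that its $L^1$ norm on each horizontal line of the strip is at most $C$. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2C/(e^{2\pi\sigma/h}-1)$.

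For $\sigma=\pi/3$, the modulus of the integrand in (12) is at most $\exp(\gamma\operatorname{Re}s-\frac12e^{\operatorname{Re}s})/\Gamma(\gamma)$. We may thus take $C=2^\gamma$ for all $r$, and $1/h=O_\gamma(\log(1/\eta))$ gives error $\eta/4$.

On the real line the integrand is $O_\gamma(e^{-\gamma|s|})$, uniformly in $r$. Keeping only the nodes with $|s|=O_\gamma(\log(1/\eta))$ adds at most $\eta/4$ to the error. The case $r=0$ shows that the sum of the weights is within $\eta/2$ of one. Normalizing them adds at most $\eta/2$.

(ii) Move the mass of $\nu$ below $\eta/R^2$ to $0$, and the mass above $\log(1/\eta)$ to $\log(1/\eta)$. For the given $r$ this costs at most $\eta$ per unit of mass.

Split the remaining mass among $O(\log(R/\eta))$ intervals $[\tau,2\tau]$, and let $m=\lceil\log_2(2/\eta)\rceil$. By Carathéodory's theorem, each part can be replaced by a nonnegative measure with at most $m+1$ atoms in its interval and the same moments of degrees $0,\dots,m$. On $[\tau,2\tau]$, the Taylor polynomial of degree $m$ of $t\mapsto e^{-tr^2}$ at $2\tau$ has error at most

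$$e^{-2\tau r^2}\sum_{l>m}\frac{(\tau r^2)^l}{l!}\le2^{-m}.$$

The replacement therefore costs at most $2^{1-m}\le\eta$ per unit of mass. □

An entrywise error $\eta$ in $Q$ changes $J$ on the box by at most $\eta n^2/2$. We use Lemma 10 with $\eta=\varepsilon/(2n^2)$ and Theorem 9 with accuracy $\varepsilon/2$, and obtain the following theorem.

**Theorem 11.** *Let $Q_{ij}=D_{ij}+u_iu_j\,\varphi(\|\xi_i-\xi_j\|)$, where $D$ is nonnegative diagonal and $u\in\mathbb R^n$, and assume (3).*

*(i) If $\varphi$ is standard, then for arbitrary points a feasible $x$ with $J(x)\le J^*+\varepsilon$ can be found in $n\,(d\log(n/\varepsilon))^{O(d)}$ operations. The constants depend only on $\gamma$.*

*(ii) If $\varphi$ is any mixture (11) and all nonzero distances lie in $[1,R]$, then $n\,(d\log(nR/\varepsilon))^{O(d)}$ operations suffice, given the nodes and weights of Lemma 10(ii). These depend only on $\varphi$, $R$ and $\varepsilon/n^2$.*

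We now return to the problem of [12], which has only the bounds $x\le b$ and asks for the optimal active set. Strict complementarity is not required.

**Corollary 12.** *Let $Q$ be as in Theorem 9 or 11, and let $\|b\|_\infty,\|q\|_\infty\le1$. Let $\lambda,\sigma\in(0,1]$ be given. Suppose that $Q\succeq\lambda I$, and that the minimizer $x^*$ of $J$ subject to $x\le b$ has no slack $b_i-x_i^*$ in $(0,\sigma)$. Then $\mathcal A=\{i:x_i^*=b_i\}$ can be computed exactly within the operation bound of that theorem for $\varepsilon=\lambda^3\sigma^2/(100n^4)$.*

*If the entries of $q$ are independent with densities at most $L$, then the condition on the slacks holds with probability at least $1-nL\sigma$.*

*Proof.* Optimality gives $\nabla J(x^*)^\top(x^*-b)\le0$. Hence $\lambda\|x^*-b\|\le\|Qb+q\|\le2n^2$, and so $\|x^*\|_\infty\le R_0:=3n^2/\lambda$.

We add the lower bounds $-R_0$ and scale the variables by $R_0$. The theorem then yields a feasible $x$ with

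$$\tfrac\lambda2\|x-x^*\|^2\le J(x)-J^*\le\varepsilon R_0^2.$$

Thus $\|x-x^*\|<\sigma/2$, and $\mathcal A=\{i:b_i-x_i<\sigma/2\}$.

For the last claim, fix all entries of $q$ except $q_i$. Let $f(s)$ be the minimum of $J(x)-q_ix_i$ over the feasible values of the other variables, with $x_i=s$. The function $f$ is convex. The function $f(s)-Q_{ii}s^2/2$ is a minimum of affine functions and hence concave. So $f$ is differentiable and $f'$ is 1-Lipschitz.

If $0<b_i-x_i^*<\sigma$, then $-q_i$ lies in $f'((b_i-\sigma,b_i))$, an interval of length at most $\sigma$. A union bound over $i$ completes the proof. □

The algorithm of [12], started from this set, stops at its first optimality test.

**Remark 1.** *The dual of a support vector machine with offset has the additional constraint $\mathbf 1^\top x=0$. After scaling, $a\le0\le b$ and $\|q\|_\infty\le1$. Under these conditions the bounds of Theorems 9 and 11 remain valid.*

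*To see this, add $\frac\rho2(\mathbf 1^\top x)^2$ to $J$, with $\rho=4n^2/\varepsilon$. This is one more term in (2), with $t=0$. After division by $1+\rho$, the method applies and solves the penalized problem to accuracy $\varepsilon/2$ in the original scale. Let $s=|\mathbf 1^\top x|$ for the computed point. Moving entries towards zero by a total amount $s$ restores the equation and raises $J$ by at most $2ns$. The final error is at most $\varepsilon/2+2ns-\rho s^2/2\le\varepsilon$.*

The linear term may also be replaced by a separable convex function. This covers, for instance, the entropy terms in the dual of kernel logistic regression. Geometrically spaced breakpoints are used in a similar way in [4].

**Theorem 13.** *Let $Q$ be a Gaussian sum with $p$ terms and assume (3). Let $\phi_i$ be convex on $[a_i,b_i]$ and computable at unit cost, with $|\phi_i(s)-\phi_i(s')|\le L|s-s'|^{1/2}$ for a given $L\ge1$. Then $\frac12x^\top Qx+\sum_i\phi_i(x_i)$ can be minimized over the box to accuracy $\varepsilon$ in $n\,(dp+\log(nL/\varepsilon))^{O(d)}$ operations.*

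*Proof.* At the current point $x$, put $g_i(s)=\phi_i(x_i+s)-\phi_i(x_i)$. Let $\hat g_i\ge g_i$ be its piecewise linear interpolant at $0$ and at the points $2^{-j}(a_i-x_i)$ and $2^{-j}(b_i-x_i)$, for $0\le j\le m$. We claim that

$$\hat g_i(s/\kappa)\le g_i(s)/\kappa+3L2^{-m/2}\qquad\text{for } a_i-x_i\le s\le b_i-x_i. \tag{13}$$

If a nonzero node $s'$ lies between $s/2$ and $s$, convexity gives $\hat g_i(s/\kappa)\le\frac{s}{\kappa s'}g_i(s')\le g_i(s)/\kappa$. Otherwise $s$ is zero or lies in a piece adjacent to $0$. Then $|\hat g_i(s/\kappa)|$ and $|g_i(s)|$ are both at most $L2^{(1-m)/2}$, and (13) follows.

In (10) we now use the objective

$$\tfrac12y^\top Ty+(\tilde Qx)^\top Wy+\sum_\ell w_\ell\,\hat g_{i(\ell)}(y_\ell).$$

By Jensen's inequality and (13), the proof of Lemma 8 goes through with $\eta+3nL2^{-m/2}$ in place of $\eta$. The initial gap is $O(n^2L)$. It therefore suffices to take both $m$ and the number of iterations of order $\log(nL/\varepsilon)$.

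To solve the subproblem, write $y_\ell$ as a sum of at most $2m+2$ variables, one for each linear piece. Each ranges between $0$ and the signed length of its piece, and its cost is $w_\ell$ times the slope. By convexity, the cheapest representation of $y_\ell$ costs $w_\ell\hat g_{i(\ell)}(y_\ell)$. Replace leaf $\ell$ by a balanced binary tree on these variables, all with the same row of $B$. Lemma 7 then applies, with $\|c\|_\infty=O(n^2+L)$. □

**Remark 2.** *Our bounds count exact operations, and we have not analyzed rounding errors. The powers of $N$ were chosen to keep the proofs short and are too large for direct use. We report no computations. The results concern the method of Table 1 and give no bound on the iterations of [12] from an arbitrary start.*

## 6 Conclusion

In fixed dimension, box constrained quadratic problems with a standard radial kernel as Hessian can be solved to high accuracy in nearly linearly many operations. This needs no assumption on the points, the bandwidth or the conditioning. For one-sided bounds, the same holds for the exact active set when the normalized smallest eigenvalue and positive slacks are at least inverse polynomial in $n$. The structural reason is Theorem 5: with at most $3n$ copies, the dense problem is within a constant factor of a problem on a tree, and averaging respects the bounds. It remains open whether much narrower overlaps suffice, and whether the tree subproblems can be solved equally fast by active set steps alone.

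## A Appendix

We prove Lemma 7. The method follows the central path with coefficients that are updated only when necessary, as in [5, 6]. The notation is local to this appendix.

### A.1 Path following with outdated coefficients

For $y\in(-1,1)^M$ and $\mu>0$ put

$$\psi=(BB^\top y+c)/\mu,\qquad e_\ell=(1-y_\ell^2)\psi_\ell+2y_\ell.$$

If $\|e\|_\infty\le1$, then the objective value at $y$ is within $6M\mu$ of the minimum. Indeed, convexity bounds the gap by $\mu\sum_\ell(\psi_\ell y_\ell+|\psi_\ell|)$, and $|\psi_\ell|\le3/(1-y_\ell^2)$. A summand with $|y_\ell|\le\frac12$ is thus at most $6$. If $|y_\ell|>\frac12$, then $\psi_\ell$ and $y_\ell$ have opposite signs, and the summand is at most $3$.

We start from $y=0$ and $\mu=2\|c\|_\infty+\eta$, so that $\|e\|_\infty\le\frac12$. A **phase** keeps $\mu$ fixed and reduces $\|e\|_\infty$ from at most $\frac12$ to at most $\frac13$. We then divide $\mu$ by $1.05$. This replaces $e$ by $e+(e-2y)/20$, whose entries are again at most $\frac12$ in absolute value. After $O(\log(2M+M\|c\|_\infty/\eta))$ phases we have $6M\mu\le\eta$. It remains to carry out one phase in $O(Mh^3r^3\log(2M))$ operations.

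Let $P$ be the least even integer with $2^P\ge1000M$, and let $\beta=10^{-4}/P$. Each leaf holds a **reference pair** $(\bar y_\ell,\bar\psi_\ell)$, which is its value at some iterate of the current phase. Dropping the index $\ell$, let $\bar e$ be the residual of this pair, and put

$$\sigma=1-\bar y^2,\qquad y'=(y-\bar y)/\sigma,\qquad\psi'=\sigma(\psi-\bar\psi),\qquad\rho=2+2\bar y^2-2\bar y\bar e.$$

Expansion gives $1-y^2=\sigma(1-2\bar yy'-\sigma y'^2)$ and

$$e=\bar e+\psi'+\rho y'+\big[-2\bar yy'\psi'-\sigma y'^2(\bar e-2\bar y+\psi')\big]. \tag{14}$$

We show inductively that $\|e\|_\infty\le1$ at all iterates. Then $|\bar e|\le1$ and $\frac32\le\rho\le6$. Section A.2 ensures that before every step

$$|y'_\ell|\le\beta,\qquad|\psi'_\ell|\le\beta\qquad\text{for all }\ell. \tag{15}$$

By (14), this implies $\|e-\bar e\|_\infty\le8\beta$.

If $\|\bar e\|_\infty\le0.3$, the phase ends, and then $\|e\|_\infty\le\frac13$. Otherwise $\|e\|_\infty\ge\frac14$. In that case we put $\bar g_\ell=\bar e_\ell^{P-1}$ and $t=\beta/\|\bar g\|$, and take the step defined by

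$$\mu\,\Delta\psi=BB^\top\Delta y,\qquad\Delta\psi'_\ell+\rho_\ell\,\Delta y'_\ell=-t\bar g_\ell. \tag{16}$$

The first equation gives $\Delta y'^\top\Delta\psi'\ge0$. We square the second, divide by $\rho_\ell$ and sum, obtaining

$$\sum_\ell\big((\Delta\psi'_\ell)^2/\rho_\ell+\rho_\ell(\Delta y'_\ell)^2\big)\le\tfrac23\beta^2,\qquad\text{hence}\qquad\|(\Delta y',\Delta\psi')\|\le2\beta. \tag{17}$$

Thus $|y'_\ell|,|\psi'_\ell|\le3\beta$ along the step, and $y$ stays in the open box. In this range the bracket in (14) has a gradient of norm at most $32\beta$. Therefore

$$\|\Delta e+t\bar g\|\le64\beta^2\le\beta/10. \tag{18}$$

Consider $\Phi=\sum_\ell e_\ell^P$ and put $g_\ell=e_\ell^{P-1}$, so that $\|g\|\ge4^{1-P}$. If $|e_\ell|\ge\frac1{16}$, then

$$|\bar g_\ell-g_\ell|\le(\exp(128\beta P)-1)|g_\ell|\le0.013\,|g_\ell|.$$

For the other indices, $|\bar g_\ell-g_\ell|\le2\cdot8^{1-P}$. By the choice of $P$ we get $\|\bar g-g\|\le0.02\|g\|$. Hence $g^\top\bar g/\|\bar g\|\ge0.96\|g\|$, and (18) gives $g^\top\Delta e\le-0.86\beta\|g\|$.

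Since $\|e\|_\infty^{P-2}\le4\|g\|$ and $\|\Delta e\|\le1.1\beta$, Taylor's formula yields

$$\Delta\Phi\le Pg^\top\Delta e+\frac{P^2}2(\|e\|_\infty+2\beta)^{P-2}\|\Delta e\|^2\le-\frac{P\beta}2\|g\|\le-\frac{P\beta}{2\sqrt M}\,\Phi.$$

The last inequality uses $\Phi=g^\top e\le\sqrt M\|g\|$.

A phase starts with $\Phi\le M2^{-P}\le1$. So $\Phi\le1$ throughout, which closes the induction on $\|e\|_\infty\le1$. Every step starts with $\Phi\ge4^{-P}$. A phase therefore has at most $3\sqrt M/\beta$ steps.

### A.2 Carrying out the steps on the tree

Let $z$ minimize

$$\mu\|z\|^2+\sum_\ell\frac{(\sigma_\ell(Bz)_\ell+t\bar g_\ell)^2}{\rho_\ell}. \tag{19}$$

Then

$$\Delta\psi'_\ell=\sigma_\ell(Bz)_\ell,\qquad\Delta y'_\ell=-(\Delta\psi'_\ell+t\bar g_\ell)/\rho_\ell \tag{20}$$

solves (16), because the optimality condition of (19) is $\mu z=B^\top\Delta y$.

A **message** $m$ for a node $v$ consists of a value of $t$ and values of $z$ on the columns assigned to the strict ancestors of $v$. It has at most $r+1$ entries. Given $m$, minimize the part of (19) that belongs to the subtree of $v$, over the columns assigned to that subtree. The minimum is a quadratic form in $m$, and the minimizer is linear in $m$.

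Let $L_vm$ be $m$ extended by the optimal values on the columns of $v$. Let $R_vm$ be the vector of increments (20) at the leaves below $v$. For an inner node, $R_vm$ is the concatenation of the vectors $R_{v'}L_vm$ over the children $v'$.

At $v$ we store the quadratic form, the matrices $L_v$ and $R_v^\top R_v$, and the values $\sum\bar g_\ell^2$ and $\max|\bar e_\ell|$ over the leaves below $v$. At a leaf we also store $R_v$. These data are computed in $O(r^3)$ operations, directly at a leaf and by block elimination from the children's data at an inner node. The root supplies $t$ and the stopping test.

Each node also holds a pending message $m_v$, which is zero at the start of the phase. We maintain the invariant

$$(y'_\ell,\psi'_\ell)=\sum_{v\text{ on the path from the root to }\ell}(R_vm_v)_\ell. \tag{21}$$

A step (16) is carried out by adding $t$ to the message of the root. Two further actions preserve (21) and leave the iterate unchanged.

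- A **push** at an inner node $v$ adds $L_vm_v$ to the message of each child and sets $m_v=0$.
- A **reset** at a leaf $\ell$ first pushes at all its strict ancestors, from the root downwards. It then reads $(y_\ell,\psi_\ell)$ from $R_\ell m_\ell$, makes this the reference pair, and sets $m_\ell=0$. Finally it recomputes the stored data along the path. The maps $R_v$ change only on this path, where all messages are zero.

After each step, we push or reset at any node with $\|R_vm_v\|>\beta/h$, until no such node remains. Then (21) implies (15). Each action costs $O(hr^3)$ operations, including the tests at the nodes whose messages changed.

To count the actions, let $M_v$ be the number of leaves below $v$, and let $h_v=h-\operatorname{depth}(v)\ge1$. Put

$$\Psi=\sum_vh_v\sqrt{M_v}\,\|R_vm_v\|.$$

By the triangle and Cauchy–Schwarz inequalities, a push at $v$ raises the terms of its children by at most

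$$(h_v-1)\sum_{v'}\sqrt{M_{v'}}\,\|R_{v'}L_vm_v\|\le(h_v-1)\sqrt{M_v}\,\|R_vm_v\|.$$

It therefore lowers $\Psi$ by at least $\|R_vm_v\|$.

A reset has the same effect on $\Psi$ as deleting the leaf's message, pushing along the path and deleting what arrives. Hence every action triggered by the test lowers $\Psi$ by at least $\beta/h$.

By (17), a step raises $\Psi$ by at most $2\beta h\sqrt M$. The total increase during a phase is thus at most $6Mh$, and there are at most $6Mh^2/\beta=O(Mh^2\log(2M))$ triggered actions. Initializing the data at the start of the phase and pushing all messages down at its end cost $O(Mhr^3)$ operations. A phase therefore costs $O(Mh^3r^3\log(2M))$ operations, which proves Lemma 7. □
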